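\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\rr}{\mathbf r}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title[The least singular value of nested matrices]{A Law of Fractional Logarithm for the Least Singular Value of Nested Almost Square Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

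\begin{abstract}
Let $s_n$ be the least singular value of the $M_n\times n$ northwest corner of one infinite array of i.i.d.\ centered subgaussian variables of variance one. The entries are real, or complex with independent real and imaginary parts of equal variance. Suppose that $M_n$ is nondecreasing with bounded increments and that $\nu_n=|M_n-n|\le n^{\alpha_0}$, where $\alpha_0>0$ is a small absolute constant. We determine both almost sure envelopes of $s_n$ to leading order, in terms of two explicit rate functions. The upper envelope changes type at $\nu_n\asymp\sqrt{\log n}$ and the lower one at $\nu_n\asymp\log n$. For $\nu_n=n^{\alpha+o(1)}$ with $0<\alpha<\alpha_0$ we obtain a law of fractional logarithm whose constants vary with $\alpha$. When $M_n-n$ is constant, we prove a two-sided product estimate for tail events at separation $(\log n)^8$, up to a superpolynomially small error, and exact integral tests for monotone thresholds in both tails. For example, nested square sign matrices satisfy $\limsup(\sqrt n\,s_n-\sqrt{2\log n})=-1$ almost surely.
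\end{abstract}

\maketitle

\section{Introduction and main results}

The almost sure fluctuations of the largest eigenvalue of a growing random matrix are described by the law of fractional logarithm of Paquette and Zeitouni \cite{PZ}. Yang \cite{Y1,Y2} recently proved this law for complex sample covariance matrices that grow by rows and columns. The constants do not depend on the path of dimensions, and the largest eigenvalue does not notice when the path crosses the diagonal. The least singular value is much more sensitive. Near the diagonal, its size, its tails and its memory all depend on the distance of the path from the square shape. This paper finds its almost sure envelopes along such paths, for general subgaussian entries.

\subsection*{The model and the problem}
Let $\F=\mathbb R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$. Throughout, $\xi$ is a centered subgaussian variable in $\F$ with $\E|\xi|^2=1$. If $\beta=2$, its real and imaginary parts are independent with variance $1/2$. No density or symmetry is assumed. Let $X^{(n)}$ be the $M_n\times n$ northwest corner of one infinite array of independent copies of $\xi$, where
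\begin{equation}\label{eq:path}
0\le M_{n+1}-M_n\le K
\end{equation}
for a fixed $K$. The sign of $M_n-n$ may change infinitely often. Let $s_n$ be the least of the $\min(M_n,n)$ singular values of $X^{(n)}$, and put
\[
\nu_n=|M_n-n|,\qquad A_n=\nu_n+1,\qquad y_n=2\sqrt n\,s_n .
\]
The typical size of $y_n$ is $A_n$. We ask how large and how small it becomes infinitely often.

\subsection*{Rate functions and correlation length}
For $A>0$ define
\[
\Phi_+(A,y)=\frac14\int_A^y\frac{(r-A)^2}{r}\dd r\quad(y\ge A),\qquad
\Phi_-(A,y)=\int_y^A\frac{\sqrt{A^2-r^2}}{r}\dd r\quad(0\le y\le A),
\]
and extend both functions by zero. The two tails of $y_n$ have logarithmic cost $\beta\Phi_\pm(A_n,y)$. This holds uniformly from the hard edge, where $A_n$ is bounded, to the Tracy--Widom regime, where $A_n$ is large.

The other ingredient is the number of effectively independent trials. We show that an excursion of $y_n$ into either tail lasts about $A_n^{2/3}$ steps. Hence there are about $nA_n^{-2/3}$ trials near time $n$, compared with $n^{1/3}$ for the largest eigenvalue. The envelopes are found by equating the cost to the logarithm of this number.

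\subsection*{Earlier work and method}
For GUE minors, the law of fractional logarithm is due to Paquette and Zeitouni \cite{PZ} and to Baslingker, Basu, Bhattacharjee and Krishnapur \cite{BBBK}. Bao, Cipolloni, Erd\H os, Henheik and Kolupaiev \cite{BCEHK} extended it to Wigner minors. Our starting point is \cite{Y1}, which proves one-sided product bounds for the largest eigenvalue along complex Gaussian row--column paths. All these results concern a soft edge with correlation length $n^{2/3}$.

At a single size, Tao and Vu \cite{TV} proved universality of the least singular value with an additive error $n^{-c}$. The events that determine the envelopes are much rarer than this error. For small singular values of real square matrices, Sah, Sahasrabudhe and Sawhney \cite{SSS} obtained relative asymptotics down to exponentially small scales; see also \cite{Hag}. The Gaussian limit laws and their tails at fixed $\nu$ are studied in \cite{RR,RRZ,DF}, and a multilevel complex Gaussian limit in \cite{BHW}. We know of no earlier determination of the almost sure envelopes of $s_n$ for square or almost square corners, even with Gaussian entries.

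The proof has three parts. First, we project the last rows onto the kernel of the earlier ones. This compression is the idea of Tao and Vu. We carry it out with overwhelming probability and for a whole window of nested matrices. We then prove a local limit theorem, with relative error, for the compressed matrix given the past. That theorem requires random kernels to have no arithmetic structure, a principle due to Rudelson and Vershynin \cite{RV}. We obtain the form we need by an induction on scales.

Second, the diffusion of Ram\'irez and Rider \cite{RR} and a Fredholm determinant formula give tails and rigidity uniformly in $\nu$. Change of measure and phase arguments for that diffusion appear in \cite{RRZ,Hol}.

Third, we identify the correlation length from the rank-one description of Gaussian growth used in \cite{Y1}. The short-time bound adapts the martingale argument of \cite{BCEHK}. For long times we drive two spectra by the same noise, as is done for Dyson Brownian motion in \cite{BEYY}. A decreasing functional then bounds the number of times at which their least points disagree.

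\subsection*{Main results}

\begin{thm}[Almost sure envelopes]\label{thm:main}
There is an absolute constant $\alpha_0>0$ such that, if \eqref{eq:path} holds and $\nu_n\le n^{\alpha_0}$ for all large $n$, then almost surely
\[
\limsup_{n\to\infty}\frac{\beta\,\Phi_+(A_n,y_n)}{\log(nA_n^{-2/3})}
=\limsup_{n\to\infty}\frac{\beta\,\Phi_-(A_n,y_n)}{\log(nA_n^{-2/3})}=1 .
\]
\end{thm}

\begin{cor}[Phase diagram]\label{cor:phase}
In the setting of Theorem~\ref{thm:main}, assume that $\log A_n/\log n\to\alpha$, and put $\chi_n=(y_n-A_n)/(A_n/2)^{1/3}$. The following hold almost surely, with $\kappa\in(0,\infty)$.
\begin{enumerate}
\item If $A_n=o(\sqrt{\log n})$, then $\limsup \sqrt n\,s_n/\sqrt{\log n}=\sqrt{2/\beta}$. If $A_n\sim\kappa\sqrt{\log n}$, then $\limsup y_n/A_n$ is the root $x>1$ of $\beta\kappa^2\Phi_+(1,x)=1$. If $A_n/\sqrt{\log n}\to\infty$, then
\[
\limsup_{n\to\infty}\frac{\chi_n}{(\log n)^{1/3}}=\Bigl(\frac{8(3-2\alpha)}{\beta}\Bigr)^{1/3}.
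\]
\item If $A_n=o(\log n)$, then $\limsup A_n\log(A_n/y_n)/\log n=1/\beta$. If $A_n\sim\kappa\log n$, then $\liminf y_n/A_n$ is the root $x<1$ of $\beta\kappa\Phi_-(1,x)=1$. If $A_n/\log n\to\infty$, then
\[
\liminf_{n\to\infty}\frac{\chi_n}{(\log n)^{2/3}}=-\Bigl(\frac{3-2\alpha}{2\beta}\Bigr)^{2/3}.
\]
\end{enumerate}
\end{cor}

Formally setting $\alpha=1$ gives the constants of \cite{BCEHK,Y2}. Our $\alpha_0$ is small, however, and we prove nothing for $\nu_n>n^{\alpha_0}$.

For constant $M_n-n$ we get exact criteria. Let $Y_1$ be the limit in law of $y_n$ for Gaussian entries.

\begin{thm}[Constant rectangularity]\label{thm:fixed}
Let $M_n-n$ be constant for large $n$. Put $\nu=|M_n-n|$ and $g=\beta(\nu+1)/2-1$.
\begin{enumerate}
\item Fix $D>0$. Uniformly over half-lines $I$ and events $\cA$ determined by $X^{(m)}$ with $m\le n-(\log n)^8$,
\[
\Prob(\cA\cap\{y_n\in I\})=(1+o(1))\,\Prob(\cA)\,\Prob(Y_1\in I)+O(n^{-D}).
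\]
\item If $\varepsilon_n\downarrow0$, then $\Prob(\sqrt n\,s_n\le\varepsilon_n\text{ infinitely often})$ is $0$ or $1$ according as $\sum_n\varepsilon_n^{\beta(\nu+1)}$ converges or diverges.
\item If $t_n\uparrow\infty$, then $\Prob(\sqrt n\,s_n>t_n\text{ infinitely often})$ is $0$ or $1$ according as
\[
\sum_n t_n^{-g\nu/2}\exp\bigl(-\tfrac\beta2t_n^2+2gt_n\bigr)
\]
converges or diverges. In particular, almost surely
\[
\limsup_{n\to\infty}\Bigl(\sqrt n\,s_n-\sqrt{(2/\beta)\log n}\Bigr)=\nu+1-\frac2\beta .
\]
\end{enumerate}
\end{thm}

Section~\ref{sec:comp} reduces a window of nested matrices to the Gaussian case. Section~\ref{sec:bessel} gives the one-time Gaussian estimates, and Section~\ref{sec:growth} identifies the correlation length. The main results are proved in Section~\ref{sec:as}. Appendix~\ref{app:tails} contains the uniform tail calculation.

Throughout, $L=(\log n)^2$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in the stated parameters. Constants $c,C$ may depend on $K$, the law of $\xi$ and parameters declared fixed. For a $p\times q$ matrix $X$, we write $\lambda_1(X)\le\lambda_2(X)\le\cdots$ for its $\min(p,q)$ squared singular values.

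\section{Compression and Gaussian comparison}\label{sec:comp}

\emph{Goal.} We compare the least singular values in a window, given the past, with those of a Gaussian array. \emph{Obstacle.} The events have probability near $1/n$, and the entries may be discrete. \emph{Mechanism.} We pass to a much smaller matrix and estimate its density after a slight smoothing. \emph{Output.} Proposition~\ref{prop:window} gives the comparison with relative error $o(1)$.

Unless called Gaussian, the random matrices $X,B$ and the row $\rr$ have independent entries with the law of $\xi$. The Hanson--Wright inequality \cite{HW} gives, for deterministic $0\preceq Q\preceq I$ and $t\ge0$,
\begin{equation}\label{eq:HW}
\Prob\bigl(|\rr Q\rr^*-\Tr Q|>\tfrac12\Tr Q+t\bigr)\le2e^{-c(\Tr Q+t)} .
\end{equation}
Apply this to the distance from each row to the span of the others. It shows that a matrix with at most $2n$ rows, and at least $L$ more columns than rows, has full rank w.o.p.

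\subsection{A coarse local law and row sampling}

\begin{lem}[Coarse local law]\label{lem:local}
Let $X$ be $p\times q$, with $p,q\in[n/2,2n]$ and $|p-q|\le\nu\le\sqrt n$. Put $\ell=\nu+L$. For an integer $k$, put $\eta^2=k^2/n$ and
\[
G_k=\eta^2(XX^*+\eta^2)^{-1},\qquad \widetilde G_k=\eta^2(X^*X+\eta^2)^{-1}.
\]
The following hold w.o.p.
\begin{enumerate}
\item For $C\ell\le k\le n$, all diagonal entries of $G_k$ and $\widetilde G_k$ are at most $Ck/n$.
\item We have $n\lambda_j\le C(j+\ell)^2$ for $j\le cn$, and $n\lambda_j\ge cj^2$ for $j\ge C\ell$.
\item The orthogonal projection onto $\ker X$ has diagonal entries at most $C\ell/n$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1) and (2) we may assume $p\le q$. Put $T_k=\Tr G_k$. Let $\rr_i$ be the $i$th row, and define $Q_i$ as $\widetilde G_k$ with that row removed. The Schur complement formula and interlacing give
\begin{equation}\label{eq:schur}
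(G_k)_{ii}=\frac{\eta^2}{\eta^2+\rr_iQ_i\rr_i^*},\qquad T_k\le\Tr Q_i\le T_k+\nu+1 .
\end{equation}
By \eqref{eq:HW}, w.o.p.\ $T_k/2-L\le\rr_iQ_i\rr_i^*\le2(T_k+\ell+1)$ for all $i,k$. Since $\eta^2\le k$ and $\ell\le k$, summing \eqref{eq:schur} gives $T_k\ge k^2/(4T_k+10k)$. Thus $T_k\ge k/11$. For $k\ge C\ell$ it follows that $\rr_iQ_i\rr_i^*\ge ck$, which bounds $(G_k)_{ii}$. Removing a column instead gives the bound for $\widetilde G_k$.

We now have $ck\le T_k\le Ck$. The bound $\#\{j:\lambda_j\le\eta^2\}\le2T_k$ gives the second claim in (2). For a fixed integer $R$ with $Rk\le n$,
\[
T_k\le\#\{j:\lambda_j\le R^2\eta^2\}+2R^{-2}T_{Rk}.
\]
Taking $R$ large gives the first claim. Finally, the projection in (3) is dominated by $\widetilde G_k$.
\end{proof}

Let $S$ be a set of $m$ rows of $X$, let $B$ consist of the other rows, and let the columns of $V$ be an orthonormal basis of $\ker B$. We call $X_SV$ the \emph{compression} of $X$ to $S$.

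\begin{lem}[Compression]\label{lem:compress}
In the setting of Lemma~\ref{lem:local}, let $S$ be deterministic and $(j+\ell)L\le cm$. Then w.o.p.\ $Z=X_SV$ has size $m\times(m+q-p)$, and
\[
m\lambda_j(Z)=\Bigl(1+O\bigl(\sqrt{(j+\ell)L/m}\,\bigr)\Bigr)\,p\lambda_j(X).
\]
\end{lem}

\begin{proof}
The size is correct because $B$ has full rank w.o.p. Hence $W=XX^*$ and $ZZ^*$ both have $(p-q)_+$ trivial zero eigenvalues. Put $j'=j+(p-q)_+$. The distance from $u^*X_S$ to the row space of $B$ is $|u^*Z|$, so
\begin{equation}\label{eq:min}
u^*ZZ^*u=\min\{x^*Wx:x_S=u\}.
\end{equation}

Choose $k\asymp j+\ell$ so that w.o.p.\ $\lambda_j(X)\le\eta^2=k^2/n$ and Lemma~\ref{lem:local}(1) applies. By exchangeability we may take $S$ uniformly random and independent of $X$. The vectors $z_i=G_k^{1/2}e_i$ satisfy $|z_i|^2\le Ck/n$ and $\sum_iz_iz_i^*=G_k\preceq I$. The matrix Bernstein inequality \cite{Tropp}, which remains valid without replacement \cite{GN}, gives
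\[
\Prob_S\Bigl(\Bigl\|\frac pm\sum_{i\in S}z_iz_i^*-G_k\Bigr\|>\delta\Bigr)\le2pe^{-c\delta^2m/k}\qquad(0<\delta\le1).
\]
Take $\delta=\sqrt{kL/m}\le1/4$ and conjugate by $G_k^{-1/2}$. Then w.o.p.
\begin{equation}\label{eq:sample}
\Bigl|\frac pm|x_S|^2-|x|^2\Bigr|\le\delta\bigl(|x|^2+\eta^{-2}x^*Wx\bigr)\qquad\text{for all }x\in\F^p.
\end{equation}

Put $\mu=m\lambda_j(Z)/p$. On the span of the lowest $j'$ eigenvectors of $W$, \eqref{eq:sample} gives $(p/m)|x_S|^2\ge(1-2\delta)|x|^2$. By \eqref{eq:min} and the min--max principle, $\mu\le\lambda_j(X)/(1-2\delta)\le2\eta^2$.

Conversely, extend the span of the lowest $j'$ eigenvectors of $ZZ^*$ linearly to minimizers in \eqref{eq:min}. On the resulting space $x^*Wx\le\mu(p/m)|x_S|^2$. Then \eqref{eq:sample} gives $(1-2\delta)(p/m)|x_S|^2\le(1+\delta)|x|^2$. Hence $\lambda_j(X)\le\mu(1+\delta)/(1-2\delta)$.
\end{proof}

\subsection{A local limit theorem on a random kernel}
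Let $\xi'$ be an independent copy of $\xi$. For $z\in\F$ and $w\in\F^q$ put
\[
\psi(z)=\E\bigl[(1-\cos\Rea(z(\xi-\xi')))\ind_{\{|\xi|,|\xi'|\le K_0\}}\bigr],\qquad\Psi(w)=\sum_j\psi(w_j).
\]
We fix $K_0$ so large that $\psi(z)\ge c|z|^2$ for $|z|\le1/K_0$. The function $\psi$ is Lipschitz, with values in $[0,2]$.

Let $V$ be $q\times d$ with orthonormal columns. We call $V$, or its range, \emph{$\rho$-regular} if its rows have norm at most $n^{-2/5}$ and
\[
\Psi(w)\ge dL\qquad\text{for all }w\in\operatorname{range}V\text{ with }\sqrt d\,L\le|w|\le\rho .
\]

\begin{lem}[Local limit theorem]\label{lem:llt}
Fix $D$. Let $d\le n^{1/100}$ and $n^{1/3}\le\rho\le n^D$, and let $V$ be deterministic and $\rho$-regular. Put $R=\sqrt d\,L$ and $\tau=R/\rho$. Let $\mathbf g$ be an independent standard Gaussian row in $\F^d$, with density $\varphi$. Then $\rr V+\tau\mathbf g$ has norm at most $R$ w.o.p., and its density satisfies
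\[
f(y)=(1+O(n^{-1/3}))\varphi(y)\qquad(|y|\le R).
\]
\end{lem}

\begin{proof}
The norm bound follows from \eqref{eq:HW}. View $\F^d$ as a real Euclidean space with $\langle a,b\rangle=\beta\Rea(ab^*)$, and extend this form bilinearly to the complexification. Then $\rr V$ has identity covariance. Fourier inversion of $e^{\langle y,\cdot\rangle}f$ gives
\[
f(y)=(2\pi)^{-\beta d}e^{-\langle y,y\rangle}\int\E e^{\langle y+i\theta,\rr V+\tau\mathbf g\rangle}\,e^{-i\langle\theta,y\rangle}\dd\theta .
\]
We have $\langle\theta,\rr V\rangle=\Rea\sum_j\xi_jw_j$, where $w=\beta V\theta^*$ and $|w_j|\le n^{-2/5}|w|$.

For $|w|\le R$, expand the logarithmic moment generating function of each $\xi_j$ to second order. The integrand equals
\[
\exp\bigl(\tfrac12\langle y,y\rangle-\tfrac12\langle\theta,\theta\rangle+O(n^{-2/5}R^3+\tau^2R^2)\bigr).
\]
This region therefore contributes $(1+O(n^{-1/3}))\varphi(y)$.

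For $|w|>R$, regard $e^{\langle y,\rr V\rangle}$ as a tilt of the independent variables $\xi_j$. Each tilted law dominates a constant multiple of the law of $\xi$ on $\{|\xi|\le K_0\}$. Its characteristic function at $w_j$ thus has squared modulus at most $1-c\psi(w_j)$. So the integrand has modulus at most
\[
2\exp\bigl(\tfrac12\langle y,y\rangle-c\Psi(w)-c\tau^2|w|^2\bigr).
\]
Relative to $\varphi(y)$, the region $R<|w|\le\rho$ contributes at most $(C\rho)^{\beta d}e^{-cdL}$. The region $|w|>\rho$ contributes at most $(C/\tau)^{\beta d}e^{-cR^2}$. Both are $O(n^{-1})$.
\end{proof}

The next lemma uses the local limit theorem at one scale to prove regularity at a larger scale.

\begin{lem}[Random kernels are regular]\label{lem:regular}
Fix an integer $a\ge1$ and put $c_a=3^{1-a}/100$. Let $B$ be $(q-d)\times q$, with $|q-n|\le n/(a+2)$ and $L\le d\le n^{c_a}$. Then w.o.p.\ $\ker B$ has dimension $d$ and is $n^{a/3}$-regular.
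\end{lem}

\begin{proof}
The dimension is correct w.o.p. By Lemma~\ref{lem:local}(3), every $w\in\ker B$ satisfies $|w_j|\le C\sqrt{d/n}\,|w|$. This gives the condition on row norms. It also gives $\Psi(w)\ge c|w|^2\ge dL$ for $\sqrt d\,L\le|w|\le c\sqrt{n/d}$, which settles $a=1$. Assume the lemma for $a$, and take $B$ as in the statement for $a+1$. Put $\rho=n^{a/3}$ and $k=\lceil d^2L^2\rceil\le n^{c_a}$.

\smallskip\noindent\textbf{Step 1. Gaussian kernels.}
We claim that a standard Gaussian $(k-d)\times k$ matrix $N$ satisfies w.o.p.
\begin{equation}\label{eq:gker}
\lambda_1(N)\ge1/k,\qquad\Psi(z)\ge c\min(k,|z|^2)\quad(z\in\ker N,\ 1\le|z|\le\rho).
\end{equation}
By \eqref{eq:HW}, each row is at distance at least one from the span of the others. Hence $\Tr(NN^*)^{-1}\le k$, which gives the first bound.

The kernel has the law of the range of a standard Gaussian $k\times d$ matrix $\Gamma'$. Its singular values lie in $[\sqrt k/2,2\sqrt k]$ w.o.p. For fixed $u$, the variables $\psi((\Gamma'u)_j)$ are independent, and each is at least $c\min(1,|u|^2)$ with probability at least $c$. For $|u|\le1$ this follows from the quadratic lower bound on $\psi$. For $|u|\ge1$ it follows from $\psi\le2$ and
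\[
\E\psi((\Gamma'u)_j)=\E\bigl[(1-e^{-|u|^2|\xi-\xi'|^2/(2\beta)})\ind_{\{|\xi|,|\xi'|\le K_0\}}\bigr]\ge c .
\]
Thus $\Psi(\Gamma'u)\ge ck\min(1,|u|^2)$ except with probability $e^{-ck}$. Take a union bound over a $1/n$-net of $\{|u|\le\rho\}$, which has $e^{O(d\log n)}$ points. Passing to a net point changes $\Psi(\Gamma'u)$ by $O(k/n)$. This proves \eqref{eq:gker}.

\smallskip\noindent\textbf{Step 2. Restriction to $k$ coordinates.}
Let $J$ be a set of $k$ columns, and let $U$ be an orthonormal basis of $\ker(B_{J^c}^{\mathsf T})$. By induction, w.o.p.\ it has $k-d$ columns and is $\rho$-regular. Every $w\in\ker B$ satisfies $U^{\mathsf T}B_Jw_J=0$.

Put $N_J=U^{\mathsf T}B_J+\tau\Gamma$, where $\Gamma$ is an independent standard Gaussian matrix and $\tau=\sqrt{k-d}\,L/\rho$. Given $B_{J^c}$, Lemma~\ref{lem:llt} applies to each of the $k$ independent columns of $N_J$. So the density of $N_J$ is at most twice the Gaussian density, on a set of overwhelming probability. Hence $N_J$ satisfies \eqref{eq:gker} w.o.p. We also have $\|\Gamma\|\le C\sqrt k$ w.o.p. We impose these events for at most $2q/k$ sets $J$ that cover all columns.

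\smallskip\noindent\textbf{Step 3. The next scale.}
Let $w\in\ker B$ with $c\sqrt{n/d}\le|w|\le\rho n^{1/3}$. One of the sets $J$ satisfies $|w_J|^2\ge k|w|^2/(2q)\ge cdL^2$. The row norm bound gives $|w_J|\le\sqrt k\,n^{-1/15}\rho$. Since $N_Jw_J=\tau\Gamma w_J$, the distance from $w_J$ to $\ker N_J$ is at most $Ck^2Ln^{-1/15}=o(k^{-1/2})$. By \eqref{eq:gker} and the Lipschitz bound,
\[
\Psi(w)\ge\Psi(w_J)\ge cdL^2-o(1)\ge dL .\qedhere
\]
\end{proof}

\subsection{Comparison on a window}

\begin{prop}[Window comparison]\label{prop:window}
For every $D>0$ there is $c(D)\in(0,1/100]$, depending only on $D$, with the following property. Let $m\le d\le n^{c(D)}$, $|b-n|\le d$ and $(\nu+L)L\le cm$. Consider a nested family of distinct northwest corners, of sizes $p_t\times q_t$, such that
\[
p_t-b,\ q_t-b\in[m,d],\qquad|p_t-q_t|\le\nu .
\]
Let $\mathbf y$ be the vector of their least singular values multiplied by $2\sqrt{q_t}$. Let $\mathbf y^G$ be the same vector for a Gaussian array. For an open or closed set $\cS$, let $\cS^+$ consist of the vectors $z'$ for which some $z\in\cS$ satisfies
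\[
|z_t'-z_t|\le C\sqrt{(\nu+L)L/m}\;z_t+n^{-D}\qquad\text{for all }t.
\]
Then, uniformly over $\cS$ and over events $\cA$ determined by the first $b$ rows,
\begin{align*}
\Prob(\cA\cap\{\mathbf y\in\cS\})&\le(1+o(1))\,\Prob(\cA)\,\Prob(\mathbf y^G\in\cS^+)+O(n^{-D}),\\
\Prob(\cA)\,\Prob(\mathbf y^G\in\cS)&\le(1+o(1))\,\Prob(\cA\cap\{\mathbf y\in\cS^+\})+O(n^{-D}).
\end{align*}
\end{prop}

\begin{proof}
Take $a=\lceil3D\rceil+6$ and $c(D)=c_a$. Extend the vectors in the kernel of each $b\times q_t$ corner by zeros. These kernels are nested, and w.o.p.\ they have dimensions $q_t-b$. Choose an orthonormal basis $V$ of the largest one so that, for every $t$, its first $q_t-b$ columns span the $t$th kernel. The matrix $V$ is determined by the first $b$ rows. By Lemma~\ref{lem:regular} it is $n^{a/3}$-regular w.o.p.

Use $V$ to compress the largest matrix to its rows after row $b$, and call the result $Z$. The $(p_t-b)\times(q_t-b)$ corner of $Z$ is a compression of the $t$th matrix. Let $z_t(Z)$ be its least singular value multiplied by $2\sqrt{p_t-b}$. By Lemma~\ref{lem:compress}, w.o.p.\ $\mathbf y$ and $z(Z)$ agree up to relative error $O(\sqrt{(\nu+L)L/m})$.

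Now smooth every row of $Z$ as in Lemma~\ref{lem:llt}. This changes $z(Z)$ by $O(n^{-D-1})$ w.o.p. Given the first $b$ rows, with $V$ regular, the density of the smoothed matrix is $1+O(dn^{-1/3})$ times the standard Gaussian density. This holds on a set of overwhelming probability under both laws.

For a Gaussian array, $Z$ is exactly standard Gaussian, and Lemma~\ref{lem:compress} compares $z(Z)$ with $\mathbf y^G$ in the same way. Combining these comparisons gives both inequalities.
\end{proof}

\section{Bessel asymptotics and Gaussian one-time estimates}\label{sec:bessel}

\emph{Goal.} We need the tails of the least Gaussian singular value and the positions of the others. \emph{Obstacle.} The parameter $\nu$ may grow at any rate up to a power of $n$. \emph{Mechanism.} Repeated compression replaces the matrix by its hard edge limit, which has a diffusion description. \emph{Output.} We obtain Corollary~\ref{cor:one} and Proposition~\ref{prop:rigid}.

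For a Gaussian $p\times(p+\nu)$ matrix with $\nu$ fixed and $p\to\infty$, the variables $2\sqrt{p\lambda_j}$ converge jointly in law to points $Y_1<Y_2<\cdots$; see \cite{RR}. We use three known facts.

\smallskip\noindent\textbf{(B1)} \cite[Theorem~2 and erratum]{RR}, \cite[Section~2]{RRZ}. Put $\sigma=2/\sqrt\beta$ and $r=r(t)=ye^{-t/2}$, and let $b$ be a Brownian motion. Start the diffusion
\[
\dd\zeta=\sigma\zeta\dd b+\Bigl(\bigl(\nu+\tfrac12+\tfrac12\sigma^2\bigr)\zeta-\tfrac r2(1+\zeta^2)\Bigr)\dd t
\]
at $+\infty$, and restart it there after each explosion to $-\infty$. The number of explosions has the law of $\#\{j:Y_j\le y\}$, and $\Prob(Y_1>y)=\Prob(\zeta\text{ never hits }0)$. The diffusion in \cite{RR} is $r\zeta/2$, with spectral parameter $y^2/4$.

\smallskip\noindent\textbf{(B2)} \cite{DF}. We have $\Prob(Y_1>y)=\det(I-\cV^\beta)$, where $\cV$ acts on $L^2(0,1)$ with kernel $\frac y2J_\nu(y\sqrt{xx'})$.

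\smallskip\noindent\textbf{(B3)} Fix $\nu$ and put $g=\beta(\nu+1)/2-1$. By (B2) and \cite[Theorem~1]{RRZ} respectively,
\begin{align*}
\Prob(Y_1\le2\varepsilon)&\sim\bigl(\varepsilon^{\nu+1}/(\nu+1)!\bigr)^\beta&&(\varepsilon\to0),\\
\Prob(Y_1>2t)&\sim c_{\beta,\nu}\,t^{-g\nu/2}e^{-\beta t^2/2+2gt}&&(t\to\infty),
\end{align*}
where $c_{\beta,\nu}>0$.

\begin{prop}[Uniform tails]\label{prop:tails}
Uniformly in the integer $\nu\ge0$,
\[
\log\Prob(Y_1>y)\sim-\beta\Phi_+(\nu+1,y),\qquad\log\Prob(Y_1\le y)\sim-\beta\Phi_-(\nu+1,y),
\]
as the respective rate tends to infinity. Moreover, $\inf_\nu\Prob(Y_1>\nu+4)>0$.
\end{prop}

The proof is in Appendix~\ref{app:tails}.

\begin{lem}[Finite size and the limit]\label{lem:limit}
Let $X$ be Gaussian of size $p\times(p+\nu)$, with $p\in[n/2,2n]$ and $\nu\le n^{1/3}$. Put $\delta=n^{-1/7}$. For every fixed $D$, uniformly in $j\le n^{2/3}$ and $y>0$,
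\[
\Prob(Y_j\le ye^{-\delta})-O(n^{-D})\le\Prob\bigl(2\sqrt{p\lambda_j(X)}\le y\bigr)\le\Prob(Y_j\le ye^\delta)+O(n^{-D}).
\]
\end{lem}

\begin{proof}
Put $p_i=p^{2^i}$. The compression of a Gaussian $p_{i+1}\times(p_{i+1}+\nu)$ matrix to $p_i$ rows is again Gaussian. Apply Lemma~\ref{lem:compress} with $p_{i+1}$ in place of $n$. Over $i\ge0$, the relative errors sum to $O(n^{-1/6}\log n)$ and the failure probabilities sum to $O(n^{-D})$. Chain the resulting inequalities between distribution functions, and let $i\to\infty$.
\end{proof}

From now on put $\alpha_0=c(5)/8$, and assume the hypotheses of Theorem~\ref{thm:main}. Define a window by
\[
H=\lfloor n^{4\alpha_0}\rfloor,\qquad\mathcal W_n=\{n,\dots,n+H-1\}.
\]
Fix one of the two signs. For $0<\theta\le2$ put
\[
E_t(\theta)=\bigl\{\beta\Phi_\pm(A_t,y_t)\ge\theta\log(tA_t^{-2/3})\bigr\}.
\]
This event says that $y_t$ lies in a certain half-line. We write $\Prob^G$ for the law of the Gaussian array.

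\begin{cor}[One-time probabilities]\label{cor:one}
Fix $0<\theta'<\theta\le2$. Uniformly in $t\in\mathcal W_n$,
\[
\Prob^G(E_t(\theta))=(nA_t^{-2/3})^{-\theta}n^{o(1)} .
\]
Suppose that the endpoint defining $E_t(\theta)$ is moved by a relative amount $o(A_t^{-2/3})$ and an absolute amount $O(n^{-5})$. Then, for large $n$, the resulting event is contained in $E_t(\theta')$.
\end{cor}

\begin{proof}
On their respective ranges, $\Phi_+\asymp(y-A)^3/y$ and $\Phi_-\ge c(A^2-y^2)^{3/2}/A^2$. Hence
\[
|y\,\partial_y\Phi_\pm|\le CA^{2/3}(1+\Phi_\pm).
\]
A relative change $o(A^{-2/3})$ in $y$ therefore multiplies $1+\Phi_\pm$ by $1+o(1)$. The endpoint is at least $cn^{-2}$, because $\Phi_-\ge A\log(A/y)-A$. So the absolute change is also a relative change of this size. This proves the second claim. The first follows from the same estimate, Proposition~\ref{prop:tails} and Lemma~\ref{lem:limit}.
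\end{proof}

Define $\gamma_k>\nu$ and $\Delta_k$ by
\[
N(\gamma_k)=k,\qquad N(y)=\frac1\pi\int_\nu^y\frac{\sqrt{r^2-\nu^2}}r\dd r,\qquad\Delta_k=\gamma_k^2-\nu^2 .
\]
For real $k>0$, direct calculation gives $\Delta_k\asymp k^{2/3}\nu^{4/3}+k^2$ and $\partial_k\Delta_k\asymp\Delta_k/k$.

\begin{prop}[Rigidity]\label{prop:rigid}
Fix $\epsilon>0$. Let $X$ be Gaussian of size $p\times(p+\nu)$, with $|p-n|\le\sqrt n$ and $n^\epsilon\le\nu\le n^{1/100}$. Put $x_k=4n\lambda_k(X)$. There are deterministic $m_k\ge ck^2$ such that w.o.p.
\begin{align*}
x_k-\nu^2&=\Delta_k\bigl(1+O(L/k+\nu^{-2})\bigr)&&(1\le k\le n^{2/3}),\\
x_k&=m_k\bigl(1+O(n^{-1/7})\bigr)&&(k>n^{2/3}).
\end{align*}
\end{prop}

\begin{proof}
We first show that, for each $y\in[\nu,n]$, w.o.p.
\begin{equation}\label{eq:count}
\#\{j:Y_j\le y\}=N(y)+O(L).
\end{equation}
Use (B1) and put $a_1=\nu+\frac12+\frac12\sigma^2$. While $r\ge a_1+1$, define $\phi\in(0,\pi/2)$ by $\cos\phi=a_1/r$. Let $\vartheta$ be the continuous lift modulo $\pi$ of $\arg(\zeta-e^{-i\phi})$, started at zero. The number of explosions so far is $\lfloor\vartheta/\pi\rfloor$. The drift of $\zeta$ is $-\frac r2|\zeta-e^{-i\phi}|^2$, and
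\[
|\zeta-e^{-i\phi}|\ge\max(1,|\zeta|)\sin\phi,\qquad|\phi'|\le1/\sin\phi .
\]
It\^o's formula therefore gives
\[
\dd\vartheta=\tfrac12\sqrt{r^2-a_1^2}\dd t+O(\sin^{-2}\phi)\dd t+O(\sin^{-1}\phi)\dd b .
\]
Over this time interval, $\int\sin^{-2}\phi\dd t=\int2r(r^2-a_1^2)^{-1}\dd r=O(\log n)$. So the last two terms contribute $O(L)$ w.o.p. The first contributes $\pi N(y)+O(1)$.

Each run of $\zeta$ that starts when $r\le a_1+1\le\nu+4$ explodes with probability at most $\Prob(Y_1\le\nu+4)\le1-c$. By the strong Markov property, w.o.p.\ there are at most $L$ further explosions. This proves \eqref{eq:count}.

For $k\ge CL$, \eqref{eq:count} gives $Y_k^2-\nu^2=\Delta_k(1+O(L/k))$. For smaller $k$, \eqref{eq:count} and Proposition~\ref{prop:tails} give $|Y_k^2-\nu^2|\le CL^{2/3}\nu^{4/3}$ w.o.p., which implies the same estimate. Lemma~\ref{lem:limit} transfers it to $x_k$, since $n^{-1/7}\gamma_k^2\le\nu^{-2}\Delta_k$.

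For $k>n^{2/3}$, the singular value $\sqrt{\lambda_k}$ is at least $ck/\sqrt n\ge cn^{1/6}$ w.o.p., by Lemma~\ref{lem:local}. By Gaussian concentration it is within $\sqrt L$ of its median w.o.p. This gives the second estimate.
\end{proof}

\section{Gaussian row--column growth at the lower edge}\label{sec:growth}

\emph{Goal.} We estimate the probability that a window contains an excursion. \emph{Obstacle.} When $A_t$ is a power of $n$, excursions occur in clusters, and the cluster size enters the constants. \emph{Mechanism.} The secular equation controls both the increments of one spectrum and the difference between two coupled spectra. \emph{Output.} Proposition~\ref{prop:hit} gives the estimates needed for Borel--Cantelli.

In this section the array is Gaussian. Put $x_k(t)=4n\lambda_k(X^{(t)})$, so that $x_1(t)=y_t^2(1+O(H/n))$ on $\mathcal W_n$. For $A$ a power of two, put
\[
T_A=\{t\in\mathcal W_n:A\le A_t<2A\}.
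\]

Split each step of the path into at most $K+1$ additions of one row or column. We recall their description from \cite[Propositions~2.2--2.3]{Y1}. It uses only invariance of a Gaussian vector, so it also holds over $\mathbb R$. Let $\nu$ be the current difference of the dimensions. The new points are the eigenvalues of $\diag(x)+4n\,vv^*$ with $v_k=\sqrt{w_k}$, that is, the roots $z$ of
\begin{equation}\label{eq:secular}
\sum_k\frac{w_k}{z-x_k}=\frac1{4n}.
\end{equation}
The weights $w_k$, $k\ge1$, are independent of each other and of the past, with law $\chi^2_\beta/\beta$. In a \emph{same-size step}, a weakly larger side grows and $\nu$ increases by one. In a \emph{birth step}, the strictly smaller side grows and $\nu$ decreases by one. A birth step has an additional pole $x_0=0$, with an independent weight $w_0$ of law $\chi^2_{\beta\nu}/\beta$. W.o.p., $w_k\le L$ for all $k\ge1$ and $w_0=\nu+O(L\sqrt\nu)$.

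\begin{lem}[Short times]\label{lem:short}
Fix $\epsilon>0$ and let $A\ge n^\epsilon$. W.o.p., for all $t,t'\in T_A$ with $0\le t'-t\le A^{2/3}L^{-4}$,
\[
x_1(t')-\nu_{t'}^2\le x_1(t)-\nu_t^2+CA^{4/3}/L .
\]
\end{lem}

\begin{proof}
All intermediate rectangles have $\nu=(1+o(1))\nu_t$, so Proposition~\ref{prop:rigid} applies to them. Consider one elementary step. We claim that w.o.p.
\begin{equation}\label{eq:sum}
\sum_{k>L^2}\frac{w_k}{x_k-z}=\frac1{2\nu}+O(LA^{-4/3})\qquad\text{for }|z-\nu^2|\le CLA^{4/3}.
\end{equation}
By monotonicity it suffices to treat the two extreme values of $z$. We have
\[
\int_0^\infty\frac{\dd k}{\Delta_k}=\frac1\pi\int_\nu^\infty\frac{\dd r}{r\sqrt{r^2-\nu^2}}=\frac1{2\nu},\qquad
\sum_k\frac1{\Delta_k^2}\le CA^{-8/3},\qquad\sum_k\frac1{k\Delta_k}\le CA^{-4/3}.
\]
Replacing $w_k$ by one costs $O(LA^{-4/3})$, by Bernstein's inequality. So does replacing $x_k-z$ by $\Delta_k$, by rigidity. The terms with $k>n^{2/3}$, and the part $k\le L^2+1$ of the integral, contribute less. This proves \eqref{eq:sum}.

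Let $z$ be the new least point. By rigidity it lies in the range of \eqref{eq:sum}. In a same-size step, $x_1<z<x_2$, and \eqref{eq:secular} gives
\[
\frac{w_1}{z-x_1}\ge\sum_{k>L^2}\frac{w_k}{x_k-z}=\frac1{2\nu}+O(LA^{-4/3}).
\]
In a birth step, $0<z<x_1$, and
\[
\frac{w_1}{x_1-z}\le\frac{w_0}z-\sum_{k>L^2}\frac{w_k}{x_k-z}=\frac1{2\nu}+O(LA^{-4/3}).
\]
Thus a step $\nu\mapsto\nu\pm1$ increases $x_1-\nu^2$ by at most $\pm2\nu(w_1-1)+CL^2A^{2/3}$. Sum over $h\le CA^{2/3}L^{-4}$ steps. By Bernstein's inequality, the total is w.o.p.\ at most
\[
CAL\sqrt h+ChL^2A^{2/3}\le CA^{4/3}/L .\qedhere
\]
\end{proof}

\begin{lem}[Loss of memory]\label{lem:couple}
Fix $\epsilon>0$. Let $A\ge n^\epsilon$ and $t_0\in T_A$. There is a copy $(x'(t))_{t\ge t_0}$ of $(x(t))_{t\ge t_0}$, independent of $X^{(t_0)}$, such that w.o.p.
\[
\#\bigl\{t\in T_A:t\ge t_0,\ |x_1(t)-x_1'(t)|>CA^{4/3}/L\bigr\}\le L^CA^{2/3}.
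\]
\end{lem}

\begin{proof}
Let $x'(t_0)$ be an independent copy of $x(t_0)$, and update $x'$ with the same weights as $x$. The weights are independent of the past, so $x'$ has the stated law and independence. By symmetry it suffices to bound $x_1-x_1'$ from above. We may assume that both spectra satisfy Proposition~\ref{prop:rigid} at all times in $T_A$.

\smallskip\noindent\textbf{Step 1. A decreasing functional.}
Put
\[
\delta=\frac{A^{-2/3}}L,\qquad h=\frac{A^{4/3}}L,\qquad d_k=(x_k-(1+\delta)x_k')_+,\qquad\Theta=\sum_k(d_k-h)_+ .
\]
At time $t_0$, rigidity gives $x_k/x_k'=1+O(Lk^{-1/3}A^{-2/3}+A^{-2})$. Hence $d_k=0$ for $k>L^9$, and $\Theta\le\|d\|_1\le CL^{11}h$.

Let $F$ be the update map of one elementary step, with its weights fixed. By the min--max principle, $F$ is increasing and $F((1+\delta)x')\le(1+\delta)F(x')$. Its derivatives are squared eigenvector entries:
\begin{equation}\label{eq:deriv}
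\frac{\partial z_j}{\partial x_k}=\frac{w_k(z_j-x_k)^{-2}}{\sum_lw_l(z_j-x_l)^{-2}}.
\end{equation}
They form a doubly stochastic matrix. In a birth step we include the index zero, with $d_0=0$.

For $0\le u\le1$ put $x^u=(1+\delta)x'+ud$. This vector is increasing, since it is a convex combination of $(1+\delta)x'$ and $\max(x,(1+\delta)x')$. As $x\le x^1$, we obtain
\[
d^{\mathrm{new}}\le Pd,\qquad P=\int_0^1DF(x^u)\dd u .
\]
In particular $\|d\|_1$ never increases. Moreover $((Pd)_j-h)_+\le\sum_kP_{jk}(d_k-h)_+$, and the left side vanishes when $(Pd)_j\le h$. Summing over $j$ gives
\begin{equation}\label{eq:drop}
\Theta^{\mathrm{new}}\le\Theta-(d_1-h)_+\sum_{j:(Pd)_j\le h}P_{j1}.
\end{equation}
The last sum omits at most $\|d\|_1/h\le CL^{11}$ indices.

\smallskip\noindent\textbf{Step 2. Transfer from the least point.}
Consider the first elementary step after a time $t\in T_A$. We show that w.o.p.\ at least $cL^{13}$ indices $j$ satisfy
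\begin{equation}\label{eq:flux}
P_{j1}\ge w_1L^{-C}A^{-2/3}.
\end{equation}
Put $J=\lceil L^{15}\rceil$. By rigidity, every block of $\lceil L^2\rceil$ consecutive indices in $[J,2J]$ contains an index $j$ with $x'_{j+1}-x'_j\ge cL^{-5}A^{4/3}$. The weights are independent of these gaps. So w.o.p.\ at least $cL^{13}$ such indices also have $w_j,w_{j+1}\ge1$.

Fix one of them, and fix $u\le1/2$. Then $x^u_{j+1}-x^u_j\ge cL^{-5}A^{4/3}$. Let $z_j$ be the root of \eqref{eq:secular} for $x^u$ in this gap, and put
\[
\Sigma_-=\sum_{k\le j}\frac{w_k}{z_j-x_k^u},\qquad\Sigma_+=\sum_{k>j}\frac{w_k}{x_k^u-z_j}.
\]
The root is at least half the gap away from one of its ends. Consider the sum on that side. The indices $1\le k\le CJ$ contribute at most $L^CA^{-4/3}$. The indices $k>CJ$ contribute at most $CL\sum_k\Delta_k^{-1}\le CL/A$. The index zero contributes at most $C/A$. So this sum is at most $CL/A$.

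Since $\Sigma_--\Sigma_+=1/(4n)$, both sums are at most $CL/A$. Because $w_j,w_{j+1}\ge1$, the root is then at distance at least $cA/L$ from every pole. The denominator in \eqref{eq:deriv} is therefore at most $CL^2/A^2$. Rigidity also gives $z_j-x_1^u\le CL^{10}A^{4/3}$. Integrating \eqref{eq:deriv} over $u\le1/2$ proves \eqref{eq:flux}.

\smallskip\noindent\textbf{Step 3. Counting disagreements.}
Call $t\in T_A$ \emph{bad} if $t\ge t_0$ and $d_1(t)>2h$. At least one index satisfying \eqref{eq:flux} appears in \eqref{eq:drop}. So the step after a bad time lowers $\Theta$ by at least $w_1L^{-C}A^{-2/3}h$. Initially $\Theta\le CL^{11}h$, and $\Theta$ never increases. Hence w.o.p.\ the weights $w_1$ that follow bad times sum to at most $L^CA^{2/3}$.

Badness is decided before the weight is drawn, so these weights form an initial segment of an i.i.d.\ sequence with mean one. Therefore w.o.p.\ there are at most $2L^CA^{2/3}$ bad times. At the other times, $x_1-x_1'\le\delta x_1'+2h\le Ch$.
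\end{proof}

\begin{prop}[Excursions in a window]\label{prop:hit}
Fix $\theta\in(0,2]$. For large $n$,
\[
\Prob^G\Bigl(\bigcup_{t\in\mathcal W_n}E_t(\theta)\Bigr)\ \begin{cases}\le Hn^{-1-(\theta-1)/4},&\theta>1,\\ \ge H/n,&\theta<1.\end{cases}
\]
\end{prop}

\begin{proof}
Put $\epsilon=\min(\alpha_0,|\theta-1|/10)$ and $u_A=(nA^{-2/3})^{-\theta}$. There are $O(\log n)$ nonempty sets $T_A$, and each has $A^{2/3}\le H$. Also
\begin{equation}\label{eq:uA}
u_AA^{-2/3}=n^{-1}(nA^{-2/3})^{1-\theta},\qquad nA^{-2/3}\ge\sqrt n .
\end{equation}

Let $\theta>1$. If $A<n^\epsilon$, a union bound over $T_A$ gives at most $Hu_AA^{-2/3}n^{\epsilon+o(1)}$. If $A\ge n^\epsilon$, cut $\mathcal W_n$ into blocks of length $\lfloor A^{2/3}L^{-4}\rfloor$. The threshold for $x_1(t)-\nu_t^2$ that defines $E_t(\theta)$ equals
\[
\pm(c_\pm+o(1))\,A_t^{4/3}\bigl(\theta\log(nA^{-2/3})\bigr)^{e_\pm},\qquad e_+=\tfrac13,\quad e_-=\tfrac23,
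\]
for constants $c_\pm>0$. In a block that meets $T_A$, the value of $A_t$ varies by a factor $1+o(1)$.

Fix $\theta'<\theta$. By Lemma~\ref{lem:short}, w.o.p.\ an occurrence of $E_t(\theta)$ with $t\in T_A$ forces $E_{t'}(\theta')$ at one fixed index $t'$ of the same block. This index is the first element of $T_A$ in the block for the sign $+$, and the last for the sign $-$. Letting $\theta'\uparrow\theta$ in Corollary~\ref{cor:one}, the union over $T_A$ has probability at most $Hu_AA^{-2/3}n^{o(1)}$. Sum over $A$ and use \eqref{eq:uA}.

Let $\theta<1$, and choose $A$ with $|T_A|\ge cH/\log n$. If $A\ge n^\epsilon$, let $S$ count the $t\in T_A$ for which $E_t(\theta)$ occurs. Then $\E S=Hu_An^{o(1)}$. Apply Lemma~\ref{lem:couple} at each $t_0\in T_A$. Outside its exceptional times, $E_t(\theta)$ implies a slightly enlarged event for $x'$. That event is independent of $E_{t_0}(\theta)$ and has probability at most $u_An^{o(1)}$, by Corollary~\ref{cor:one}. Hence
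\[
\E S^2\le n^{o(1)}\,\E S\,(A^{2/3}+\E S).
\]

If $A<n^\epsilon$, let $S$ count occurrences only in a maximal $n^{4\epsilon}$-separated subset of $T_A$. For a pair $t<t'$ in this subset, apply Proposition~\ref{prop:window} to the single matrix $X^{(t')}$, with $D=5$ and $b=t'-\lceil n^{4\epsilon}/2\rceil$. The matrix $X^{(t)}$ lies in the first $b$ rows, and the relative tolerance is $o(A^{-2/3})$. Hence $\E S^2\le n^{o(1)}\E S\,(1+\E S)$.

In both cases,
\[
\Prob^G(S>0)\ge\frac{(\E S)^2}{\E S^2}\ge n^{-o(1)}\min\bigl(1,\ n^{-4\epsilon}Hu_AA^{-2/3}\bigr).
\]
By \eqref{eq:uA}, this is at least $H/n$.
\end{proof}

\section{Almost sure envelopes and integral tests}\label{sec:as}

We return to general entries.

\subsection{General paths}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $n_{i+1}=n_i+H_i$, where $H_i=\lfloor n_i^{4\alpha_0}\rfloor$. Let $U_i(\theta)$ be the union of the events $E_t(\theta)$ over $t\in\mathcal W_{n_i}$. Apply Proposition~\ref{prop:window} to this window with
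\[
D=5,\qquad b=b_i=n_i-\lceil H_i/2\rceil,\qquad m=\lfloor H_i/4\rfloor,\qquad d=2H_i .
\]
The relative tolerance is $O(Ln_i^{-3\alpha_0/2})=o(A_t^{-2/3})$. By Corollary~\ref{cor:one}, it is absorbed by an arbitrarily small change of $\theta$.

For $\theta>1$, Proposition~\ref{prop:hit} now gives $\Prob(U_i(\theta))\le CH_in_i^{-1-c}$. This is summable, so the upper limit in the theorem is at most one.

For $\theta<1$, it gives
\[
\Prob(\cA\cap U_i(\theta))\ge\frac{H_i}{2n_i}\Prob(\cA)-O(n_i^{-5})
\]
for every $\cA$ determined by the first $b_i$ rows. For large $i$, these rows determine $U_{i'}(\theta)$ for all $i'\le i-2$.

Fix a large $i_0$. For even $i\ge i_0$, let $\cA_i$ be the event that no $U_{i'}(\theta)$ occurs with $i'$ even and $i_0\le i'<i$. The events $\cA_i\cap U_i(\theta)$ are disjoint, so $\sum_{i\text{ even}}\Prob(\cA_i)H_i/n_i<\infty$. But $\sum_{i\text{ even}}H_i/n_i=\infty$ and $\Prob(\cA_i)$ decreases. Hence $\Prob(\cA_i)\to0$. As $i_0$ is arbitrary, infinitely many $U_i(\theta)$ occur almost surely. The argument applies to both signs.
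\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
We have $\log(nA_n^{-2/3})\sim(1-2\alpha/3)\log n$. Also $\Phi_+(A,y)=A^2\Phi_+(1,y/A)$ and $\Phi_-(A,y)=A\Phi_-(1,y/A)$. These identities give the two critical cases. For the cases with small $A_n$, use $\Phi_+(1,x)\sim x^2/8$ as $x\to\infty$ and $\Phi_-(1,x)\sim\log(1/x)$ as $x\to0$. For the cases with large $A_n$, use
\[
\Phi_+(1,1+u)\sim\frac{u^3}{12},\qquad\Phi_-(1,1-u)\sim\frac{2\sqrt2}3u^{3/2}\qquad(u\downarrow0).\qedhere
\]
\end{proof}

\subsection{Constant rectangularity}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(1)]
Apply Proposition~\ref{prop:window} to the single matrix $X^{(n)}$, with $b=n-\lceil(\log n)^8/2\rceil$ and with $2D$ in place of $D$. Then apply Lemma~\ref{lem:limit}. The endpoint $y$ of $I$ moves by $O(y/L+n^{-2D})$.

For $n^{-D}\le y\le C\sqrt{\log n}$, this multiplies $\Prob(Y_1\in I)$ by $1+o(1)$, by (B3) and continuity of the law of $Y_1$. Outside that range, with $C$ large, it changes the probability by $O(n^{-D})$.
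\end{proof}

The integral tests also require control of pairs that are closer than $(\log n)^8$.

\begin{lem}[Absence of clusters]\label{lem:cluster}
Let $M_n-n$ be constant. Let $I_n$ be half-lines with $u_n:=\Prob(Y_1\in I_n)\le1/n$. For every event $\cA$ determined by $X^{(n-1)}$,
\[
\Prob(\cA\cap\{y_n\in I_n\})\le Ce^{-c\sqrt{\log n}}\,(\Prob(\cA)+u_n)+O(n^{-4}).
\]
\end{lem}

\begin{proof}
After a transposition, $X=X^{(n)}$ has size $p\times(p+\nu)$. Let $\rr$ be its last row, and let $X'$ consist of the other rows. Then $\cA$ is determined by $X'$. Let $\Pi$ be the projection onto $\ker X'$. When $X'$ has full rank, let $X'^{+}$ be its pseudoinverse and put $\mathbf x=(-\rr X'^{+},1)$. Then $\mathbf xX=\rr\Pi$. Let $y$ be the endpoint of $I_n$, and put $z=y^2/(4n)$.

\smallskip\noindent\textbf{Step 1. A lower bound for a trace.}
Put $k=\lfloor\sqrt{\log n}\rfloor$, $\eta^2=C_1(\log n)/n$ and $T=\Tr\eta^2(X'X'^*+\eta^2)^{-1}$. We claim that $\Prob(T<k)\le n^{-4}$ if $C_1$ is large.

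Use \eqref{eq:schur} for $X'$. On $\{T<k\}$, at least half of the rows satisfy $\rr_iQ_i\rr_i^*>C_1k/8$. By exchangeability, given $T<k$, the first $k$ rows all do so with probability at least $3^{-k}$.

Define $Q_*$ like $Q_i$, but with all these $k$ rows removed. Then $Q_i\preceq Q_*$ for $i\le k$. On $\{T<k\}$ we have $\Tr Q_*\le T+\nu+1+k\le3k$. Given $Q_*$, the $k$ forms $\rr_iQ_*\rr_i^*$ are independent. Thus \eqref{eq:HW} gives $\Prob(T<k)\le(6e^{-cC_1k})^k$, with $c$ independent of $C_1$. The claim follows.

\smallskip\noindent\textbf{Step 2. Large values.}
Let $I_n$ be an upper half-line. By (B3), $y^2\ge c\log n$, so $z\ge c\eta^2$. If $\lambda_1(X)\ge z$, then $X'$ has full rank and
\[
|\rr\Pi|^2\ge z|\rr X'^{+}|^2\ge c\,\rr Q\rr^*,\qquad Q=\eta^2(X'^*X'+\eta^2)^{-1}-\Pi .
\]
Here $\Tr Q=T$ and $\Tr\Pi=\nu+1$. Given $X'$ with $T\ge k$, this inequality has probability at most $Ce^{-ck}$, by \eqref{eq:HW}.

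\smallskip\noindent\textbf{Step 3. Small values.}
Let $I_n$ be a lower half-line. By (B3), $u_n\asymp y^{\beta(\nu+1)}$, so $y\le n^{-c}$. By Theorem~\ref{thm:fixed}(1) we may assume $y\ge n^{-4}$. Put $\omega=y^{1/(2\nu+4)}$. The dimensions of $X'$ differ by $\nu+1$, so Theorem~\ref{thm:fixed}(1) and (B3) give
\[
\Prob(\lambda_1(X')\le z/\omega^2)\le C(y/\omega)^{\beta(\nu+2)}+O(n^{-4})\le Cu_ny^{\beta/2}+O(n^{-4}).
\]

Suppose that $\lambda_1(X')>z/\omega^2$. If $\rr\Pi\ne0$, block inversion gives
\[
(XX^*)^{-1}=\bigl((X'X'^*)^{-1}\oplus0\bigr)+\mathbf x^*\mathbf x/|\rr\Pi|^2 .
\]
So $\lambda_1(X)\le z$ implies $|\rr\Pi|^2\le2z|\mathbf x|^2$, and this is also true if $\rr\Pi=0$. By \eqref{eq:HW} and Lemma~\ref{lem:local}(2), w.o.p.
\[
|\mathbf x|^2\le1+CL\Tr(X'X'^*)^{-1}\le CL(L\omega^2/z+n).
\]
It follows that $|\rr\Pi|\le n^{-c}$. By Lemma~\ref{lem:local}(3), w.o.p.\ $\ker X'$ contains a unit vector $v$ with $\|v\|_\infty\le C\sqrt{L/n}$. Given $X'$, the Berry--Esseen theorem for $\Rea(\rr v)$ bounds the probability of $|\rr\Pi|\le n^{-c}$ by a negative power of $n$.
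\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(2) and (3)]
Let $I_n$ be $(-\infty,2\varepsilon_n]$ or $(2t_n,\infty)$. Put $E_n=\{y_n\in I_n\}$ and $u_n=\Prob(Y_1\in I_n)$. By (B3), the series in the theorem converges exactly when $\sum u_n$ does. By part (1), $\Prob(E_n)=(1+o(1))u_n+O(n^{-4})$. The convergent case follows from the Borel--Cantelli lemma.

Suppose that $\sum u_n=\infty$. Since $u_n$ is nonincreasing, Cauchy condensation shows that $\sum\min(u_n,1/n)=\infty$. After shrinking $I_n$, we may therefore assume $u_n\le1/n$. Put $S_N=\sum_{n\le N}\ind_{E_n}$.

By part (1), the pairs $m<n$ with $n-m\ge(\log n)^8$ contribute at most $(1+o(1))(\E S_N)^2$ to $\E S_N^2$. By Lemma~\ref{lem:cluster}, the remaining pairs and the diagonal contribute $O(\E S_N)$. Hence $\operatorname{Var}S_N=o((\E S_N)^2)$. Chebyshev's inequality and monotonicity give $S_N\to\infty$ almost surely.

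For the last assertion, take $t_n=\sqrt{(2/\beta)\log n}+2g/\beta+\epsilon$. The series converges for $\epsilon>0$ and diverges for $\epsilon<0$.
\end{proof}

\appendix

\section{Uniform tails of the Bessel edge}\label{app:tails}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
For fixed $\nu$, all claims follow from (B3). By passing to subsequences, it suffices to treat $\nu\to\infty$.

Put $a=\nu+\frac12$. By (B1), $\Prob(Y_1>y)$ is the probability that $v=\log\zeta$ never reaches $-\infty$, where
\[
\dd v=\sigma\dd b+(a-r\cosh v)\dd t,\qquad v(0)=+\infty .
\]
In Steps 1--3, let $y>a$ and $\Phi=\Phi_+(a,y)\asymp(y-a)^3/y$. Let $t_0$ be the time at which $r=a$. Then
\[
\int_0^{t_0}\frac{(r-a)^2}{2\sigma^2}\dd t=\beta\Phi .
\]

\smallskip\noindent\textbf{Step 1. Upper bound for large values.}
For $t<t_0$ put $h=r-a$ and
\[
U(t,v)=\frac{h^2}{\sigma^2}\int_{-\infty}^v\frac{\dd u}{r\cosh u-a}.
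\]
The denominator is at least each of $h+ru^2/2$, $h\cosh u$ and $\sqrt{hr}\,|\sinh u|$. These bounds give
\[
0\le U\le Ch^{3/2}r^{-1/2}\le C\sqrt\Phi,\qquad0\le U_v\le h/\sigma^2,\qquad|U_t|+|U_{vv}|\le C\sqrt{hr}.
\]
Moreover $(a-r\cosh v)U_v+\frac12\sigma^2U_v^2\le-h^2/(2\sigma^2)$. Thus
\[
\exp\Bigl(U(t,v(t))+\int_0^t\Bigl(\frac{h^2}{2\sigma^2}-C\sqrt{hr}\Bigr)\dd t'\Bigr)
\]
is a bounded supermartingale until time $t_0$ or explosion. Since $\int_0^{t_0}\sqrt{hr}\dd t\le C\sqrt\Phi$, we obtain
\[
\Prob(Y_1>y)\le\exp(-\beta\Phi+C\sqrt\Phi).
\]

\smallskip\noindent\textbf{Step 2. Survival in a strip.}
By comparison, for a lower bound we may start $v$ at zero. Let $K_1$ be a large constant. Let $t_1$ be the time at which $r=r_1:=a-K_1a^{1/3}$, and put $\tau=t_1y^{2/3}$. Considering $y\le2a$ and $y>2a$ separately gives $\tau\le C(1+\sqrt\Phi)$.

For the driftless process $\sigma b$, the event that $|v|\le y^{-1/3}$ on $[0,t_1]$ has probability at least $ce^{-C\tau}$. The Girsanov density on this event is
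\[
\exp\Bigl(\sigma^{-2}\int_0^{t_1}(a-r\cosh v)\dd v-\frac1{2\sigma^2}\int_0^{t_1}(a-r\cosh v)^2\dd t\Bigr).
\]
It\^o's formula for $av-r\sinh v$ bounds the first integral by $C(1+\tau)$ in absolute value. In the strip, $|r\cosh v-r|\le y^{1/3}$. Also $\int_{t_0}^{t_1}(r-a)^2\dd t=O(1)$. So the second term in the exponent has size at most $(\sqrt{\beta\Phi+C}+C\sqrt\tau)^2$. Therefore $v$ stays in the strip with probability at least $\exp(-\beta\Phi-C(1+\Phi^{3/4}))$.

\smallskip\noindent\textbf{Step 3. Survival afterwards.}
Restart the clock at $t_1$, where $v\ge-a^{-1/3}$. Since $\cosh u\le e^{u^2/2}$,
\[
\arcosh(a/r)\ge\sqrt{t+2K_1a^{-2/3}}=:2m(t).
\]
On $[-m(t),0]$ the drift is therefore at least $\frac34(a-r)\ge a^{1/3}$.

Suppose that $v$ explodes. Let $t''$ be the first time at which it meets $-m$. Let $t'$ be its last earlier visit to zero, or $t'=0$ if there is none. Then
\[
\sigma(b(t')-b(t''))-a^{1/3}(t''-t')\ge m(t'')-a^{-1/3}.
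\]
After Brownian scaling, this says that
\[
\sigma(b(u')-b(u''))-(u''-u')\ge\tfrac12\sqrt{u''+2K_1}-1\qquad\text{for some }0\le u'\le u''.
\]
The supremum of the left side over $u'\le u''$ and $u''\in[k,k+1]$ has an exponential tail, uniformly in $k$. The explosion probability is thus at most $\sum_{k\ge0}Ce^{-c\sqrt{k+K_1}}$, which is at most $1/2$ for large $K_1$.

Steps 1--3 give $\log\Prob(Y_1>y)=-\beta\Phi+O(1+\Phi^{3/4})$. Replacing $a$ by $\nu+1$ changes $\Phi$ by $O(1+\Phi^{2/3})$. This proves the first asymptotic formula. Taking $y=\nu+4$ gives the uniform lower bound.

\smallskip\noindent\textbf{Step 4. Small values.}
For the operator in (B2),
\[
\Tr\cV=\frac12\int_0^yJ_\nu(r)\dd r,\qquad\Tr\cV^2=\int_0^yJ_\nu(r)^2\,r\log\frac yr\dd r .
\]
Put $u_0=\Phi_-(\nu,y)$. Since $\partial_A\Phi_-=\arcosh(A/y)\le C(1+\Phi_-/A)$, we have $u_0\sim\Phi_-(\nu+1,y)\to\infty$. Change variables to $u=\Phi_-(\nu,r)$. Olver's uniform expansion \cite[Section~10.20]{DLMF} gives
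\[
J_\nu(r)\asymp(\nu^2-r^2)^{-1/4}e^{-u}\qquad(u\ge1).
\]

The function $f(u)=r(\nu^2-r^2)^{-3/4}$ is decreasing. For $r\ge\nu/2$ it is comparable to $u^{-1/2}$. For $r\le\nu/2$ it is comparable to $r\nu^{-3/2}$, and there $u\asymp\nu\log(\nu/r)$. Hence $cu^{-1/2}e^{-Cu/\nu}\le f(u)\le C$ for $u\ge1$. We also have
\[
\frac{u-u_0}{\sqrt{\nu^2-r^2}}\le\log\frac yr\le\frac{u-u_0}{\sqrt{\nu^2-y^2}}.
\]
It follows that
\[
\Tr\cV\asymp\int_{u_0}^\infty e^{-u}f(u)\dd u,\qquad
c\int_{u_0}^\infty e^{-2u}f(u)^2(u-u_0)\dd u\le\Tr\cV^2\le Ce^{-2u_0}.
\]
Thus $\Tr\cV=e^{-(1+o(1))u_0}$ and $\Tr\cV^2=e^{-(2+o(1))u_0}$. Since $\cV$ is self-adjoint, $1-\det(I-\cV^\beta)\sim\Tr\cV^\beta$ for $\beta=1,2$. This proves the second asymptotic formula.
\end{proof}

\end{document}
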